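# The XOR Lemma for Polynomial Threshold Functions Does Not Tolerate Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

O'Donnell and Servedio proved that if a Boolean function has threshold degree $d$, then the XOR of $k$ independent copies has threshold degree $kd$. We show that this fails as badly as possible when a small probability of error is allowed. For all $d,k\ge2$ and $0<\epsilon<1/2$ we construct a Boolean function $f$ of threshold degree $d$ and a (non-uniform) input distribution under which no polynomial of lower degree has the sign of $f$ with probability above $1/2+\epsilon$. Yet a polynomial of degree $d+k-1$ has the sign of the XOR of $k$ independent copies with probability at least $1-\epsilon$. The same separation holds for probabilistic polynomial threshold functions on worst-case inputs, for a partial function. In that setting $d+k-1$ is exactly the least possible value when $\epsilon\le2^{-k-1}$.

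## 1. INTRODUCTION

A real polynomial $p$ *sign-represents* a function $f:\{-1,1\}^n\to\{-1,1\}$ if $f(x)p(x)>0$ at every input. The least degree of such a polynomial is the *threshold degree* $\mathrm{thr}(f)$. Write $\oplus_kf$ for the XOR, that is, the product, of $k$ copies of $f$ on disjoint variables. The XOR lemma of O'Donnell and Servedio [12, Theorem 13 and Corollary 14] gives
$$\mathrm{thr}(\oplus_kf)=k\cdot \mathrm{thr}(f).$$

This lemma concerns polynomials that are right everywhere, whereas XOR lemmas are often wanted for computations that may err. Suppose that polynomials of degree less than $d$ cannot even predict $f$ on a random input. Must a polynomial that is almost always right about $\oplus_kf$ have degree much larger than $d$? We show that each copy after the first may add only $1$ to the degree.

### 1.1 Previous work

The other main bounds of [12] have since been strengthened: see [3, 10] for formulas of unrestricted depth, [14] for the AND of two majorities, and [15] for constant-depth circuits. The following results bear on the XOR lemma.

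- Sherstov [14] and Lee [10] extended it to every outer function $H$, proving $\mathrm{thr}(H\circ f)\ge \mathrm{thr}(H)\,\mathrm{thr}(f)$.
- XOR lemmas that tolerate error hold for randomized decision trees [8] and for uniformly approximating polynomials [13].
- Aspnes, Beigel, Furst and Rudich [4] showed that the degree needed to match the sign of $n$-bit parity on two thirds of the inputs is $\Theta(\sqrt n)$. So when errors are allowed, $k$ copies may cost only $\Theta(\sqrt k)$ times as much as one.

The last result is the closest to ours. We know of no earlier example in which the cost grows by a factor of $o(\sqrt k)$.

### 1.2 Our results

Let $\mathrm{thr}_\epsilon$ denote the least degree of a random polynomial that has the right sign with probability at least $1-\epsilon$ at each input of the domain. Fix $d,k\ge2$ and $0<\epsilon<1/2$.

- We construct a total Boolean function $f$ with $\mathrm{thr}(f)=d$, and a distribution $\mu$ under which polynomials of degree less than $d$ agree with $f$ with probability at most $1/2+\epsilon$. For every $H$ on $k$ bits, some polynomial of degree at most $d+\mathrm{thr}(H)-1$ agrees with $H\circ f$ with probability at least $1-\epsilon$ under $\mu^k$. Thus the product in the composition theorem becomes a sum (Theorem 4).
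- Among partial Boolean functions $g$ with $\mathrm{thr}_{1/3}(g)=d$, the minimum of $\mathrm{thr}_\epsilon(\oplus_kg)$ is exactly $d+k-1$, provided $\epsilon\le2^{-k-1}$ (Corollary 6).
- Among the same functions, the minimum of $\mathrm{thr}_{1/3}(\oplus_kg)$ is $\Theta(d+\sqrt k)$, whereas parity gives $\Theta(d\sqrt k)$. For $k=o(d^2)$ the minimum is $(1+o(1))d$ (Corollary 6).

Our examples depend on $d$, $k$ and $\epsilon$, and $\mu$ is not uniform. The number of Boolean variables is very large, and we do not estimate it. With real inputs, $(dk/\epsilon)^{O(k)}$ variables suffice (Theorem 7).

### 1.3 Our techniques

Each input holds many *secrets*, which can be read in degree $d$ and no less. One of them is the value of $f$. We arrange that the product of two secrets from different inputs is, with high probability, a linear combination of terms of the form
$$(\text{a coordinate of one input})\times(\text{a secret of the other}).$$
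Such a term has degree $d+1$ rather than $2d$.

This is a real-valued version of the non-interactive multiplication of Couteau and Zarezadeh [6], which builds on Alekhnovich's cryptosystem [1]. As there, it works because two random sparse vectors usually have disjoint supports. We multiply in one input at a time, as in homomorphic secret sharing [5]. P. Valiant's tensor codes that are not robustly testable [17] also suggested that a product argument could break down under sparse errors.

Our hardness proof needs no cryptographic assumption. The secrets enter only as a tiny perturbation of a random point at which no nonzero low-degree polynomial is likely to vanish. Such a perturbation rarely changes a sign. To pass to the Boolean cube, we encode each real coordinate as the bias of many coins and apply a random restriction.

### 1.4 Organization

Section 2 collects definitions and tools. Section 3 states the main theorem, proves the matching lower bound, and derives the corollary. Section 4 gives the construction over the reals, and Section 5 transfers it to the cube. Section 6 lists open questions.

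## 2. PRELIMINARIES

We consider functions $g:X\to\{-1,1\}$ with $X\subseteq\mathbf R^n$ finite. If $X\subseteq\{-1,1\}^n$, we call $g$ a *partial Boolean function*. For $H:\{-1,1\}^k\to\{-1,1\}$, the function $H\circ g$ on $X^k$ is $H(g(x^{(1)}),\dots,g(x^{(k)}))$.

**Definition 1.** *The* agreement *of a polynomial $p$ with $g$ under $\mu$ is $\Pr_{x\sim\mu}[g(x)p(x)>0]$. We let $\mathrm{thr}_\epsilon(g)$ be the least $D$ for which some distribution over polynomials $p$ of degree at most $D$ satisfies $\Pr_p[g(x)p(x)>0]\ge1-\epsilon$ for every $x\in X$.*

Such distributions are the probabilistic polynomial threshold functions of Alman, Chan and Williams [2]. By averaging, if $\mathrm{thr}_\epsilon(g)\le D$, then under every distribution some polynomial of degree at most $D$ has agreement at least $1-\epsilon$. We put $\mathrm{sgn}(0)=1$. On a finite domain $\mathrm{thr}(\mathrm{sgn}\,p)\le\deg p$, as one sees by adding a small constant to $p$.

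**Definition 2.** *A finitely supported random point $a\in\mathbf R^m$ is* $(D,\delta)$-generic *if $\Pr[P(a)=0]\le\delta$ for every nonzero polynomial $P$ of degree at most $D$.*

**Proposition 3.** *Let $a$ be $(D,\delta)$-generic with $\delta<1$, and let $K$ be a compact box with nonempty interior that contains its support. There is $\gamma\in(0,1]$ such that every $P$ of degree at most $D$ with $\max_K|P|=1$ satisfies $\Pr[|P(a)|<\gamma]\le\delta$.*

*Proof.* These polynomials form a compact set. For each such $P$, let $2\gamma_P$ be the smallest nonzero value of $|P|$ on the support. If $\max_K|P'-P|<\gamma_P$, then $|P'(a)|<\gamma_P$ forces $P(a)=0$. Take a finite cover by these neighborhoods, and let $\gamma$ be the least $\gamma_P$ used. $\square$

We use four standard inequalities.

- *Schwartz–Zippel.* A nonzero polynomial of degree $D$ vanishes on at most a $D/J$ fraction of the grid $[J]^n$.
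- *Hypercontractivity* [11, Chapter 10]. There is an absolute constant $C\ge1$ such that $\mathbf E[Q^4]\le C^D\,\mathbf E[Q^2]^2$ for every $Q$ of degree at most $D$ in independent $\pm1$ variables with means in $[-\frac12,\frac12]$.
- *Paley–Zygmund.* If $W\ge0$ and $\mathbf E[W]>0$, then $\Pr[W\ge\frac12\mathbf E[W]]\ge \mathbf E[W]^2/(4\,\mathbf E[W^2])$.
- *Markov's derivative bound.* If $G$ is univariate of degree at most $r$, then $\max_{[0,1]}|G'|\le2r^2\max_{[0,1]}|G|$.

## 3. THE XOR LEMMA WITH ERRORS

Our main result is proved in Sections 4 and 5.

**Theorem 4.** *Let $d,k\ge2$ and $0<\epsilon<1/2$. There are an integer $n$, a function $f:\{-1,1\}^n\to\{-1,1\}$, a set $X\subseteq\{-1,1\}^n$ and a distribution $\mu$ on $X$ with the following properties, where $g$ is the restriction of $f$ to $X$.*

1. *$\mathrm{thr}(f)=\mathrm{thr}(g)=d$.*
2. *Every polynomial of degree less than $d$ has agreement at most $\frac12+\epsilon$ with $f$ under $\mu$.*
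3. *For every $H:\{-1,1\}^k\to\{-1,1\}$,*
$$\mathrm{thr}_\epsilon(H\circ g)\le d+\mathrm{thr}(H)-1.$$
*In particular, some polynomial of at most this degree has agreement at least $1-\epsilon$ with $H\circ f$ under $\mu^k$.*

For parity the bound is $d+k-1$, while $\mathrm{thr}(\oplus_kf)=kd$ by [12]. When the error is small, the remaining cost of $1$ per copy cannot be avoided.

**Proposition 5.** *If $g$ is nonconstant and $0<\epsilon<2^{-k}$, then*
$$\mathrm{thr}_\epsilon(\oplus_kg)\ge\mathrm{thr}_{2^{k-1}\epsilon}(g)+k-1.$$

*Proof.* Choose inputs $x^+,x^-$ with $g(x^\pm)=\pm1$, and let $\ell(z)=\frac{1+z}2x^++\frac{1-z}2x^-$. Given $P$ of degree at most $D$, put
$$Q(x)=\sum_{z_2,\dots,z_k\in\{-1,1\}}z_2\cdots z_k\;P(x,\ell(z_2),\dots,\ell(z_k)).$$
Only monomials containing every $z_i$ survive the sum. So $Q=0$ or $\deg Q\le D-k+1$.

If $P$ has the sign of $\oplus_kg$ at all $2^{k-1}$ points in the sum, then every summand has the sign of $g(x)$. For a random $P$ with error $\epsilon$, this happens with probability at least $1-2^{k-1}\epsilon$. $\square$

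**Corollary 6.** *Let $d,k\ge2$, and let $g$ range over all partial Boolean functions with $\mathrm{thr}_{1/3}(g)=d$.*

1. *If $0<\epsilon\le2^{-k-1}$, then $\min_g\mathrm{thr}_\epsilon(\oplus_kg)=d+k-1$.*
2. *$\max\{d,\Omega(\sqrt k)\}\le\min_g\mathrm{thr}_{1/3}(\oplus_kg)\le d+2\sqrt k-1$.*

*Proof.* For $\epsilon<1/6$, the function $g$ of Theorem 4 has $\mathrm{thr}_{1/3}(g)=d$. Part 1 therefore follows from Theorem 4 and Proposition 5.

For the lower bound in part 2, note that $\oplus_kg$ contains both $g$ and $k$-bit parity under affine substitutions. Parity needs degree $\Omega(\sqrt k)$ by [4].

For the upper bound, take $g$ from Theorem 4 with $\epsilon=1/12$, and use the interpolation argument of [4]. Let $r\in\{-1,1\}^k$ be uniform. For $b\in\{-1,1\}^k$ put $S=\sum_ir_ib_i$, so that
$$\prod_ib_i=(-1)^{(k-S)/2}\prod_ir_i.$$
At most $2\sqrt k+1$ possible values of $S$ satisfy $|S|\le2\sqrt k$. Interpolate the right side at these values, and let $H_r(b)$ be the sign of the interpolant. Then $\mathrm{thr}(H_r)\le2\sqrt k$. For each $b$, Chebyshev's inequality gives $H_r(b)=\prod_ib_i$ with probability at least $3/4$. Applying Theorem 4 to $H_r$ gives total error at most $\frac14+\frac1{12}=\frac13$. $\square$

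## 4. A CONSTRUCTION OVER THE REALS

With real inputs, our polynomials compute exact values and not just signs.

**Theorem 7.** *Let $d,k\ge2$ and $0<\delta<1/4$. For some $m=(dk/\delta)^{O(k)}$ there are a finite set $Y\subseteq\mathbf R^m$, a distribution on $Y$, and a polynomial $F$ of degree $d$ with values $\pm1$ on $Y$, such that:*

1. *Every polynomial of degree less than $d$ has agreement at most $\frac12+2\delta$ with $F$.*
2. *For every nonzero multilinear $p$ in $k$ variables, there is a random polynomial of degree at most $d+\deg p-1$ which, at each point of $Y^k$, equals $p(F(v^{(1)}),\dots,F(v^{(k)}))$ with probability at least $1-\delta$.*

### 4.1 Proof of Theorem 7

Set
$$r=\lceil\log_2(d/\delta)\rceil,\qquad t=dr,\qquad J=\lceil d^2/\delta\rceil,$$
and let $N=2h+1$ be the least odd integer that is at least $k^2t^2/\delta$. For $\theta,c\in[N]$, let $\theta\boxplus c$ be the element of $[N]$ congruent to $\theta+c$ modulo $N$.

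A *slot* is a pair $(c,\sigma)$, where $c\in[N]$ is its *shift* and $\sigma$ is a word of length at most $k-1$ over $\{0,\dots,2h\}$. The *depth* of the slot is the length of $\sigma$. A slot of depth at most $k-2$ is *inner*, and its *children* are the slots $(c,\sigma j)$ for $0\le j\le2h$.

Choose all of the following uniformly and independently:

- a sign $b\in\{-1,1\}$;
- *nodes* $\theta_1,\dots,\theta_t\in[N]$, shared by all slots;
- numbers $z_{c,\sigma,1},\dots,z_{c,\sigma,t}\in[J]$ for each inner slot;
- numbers $y_{c,\sigma,1},\dots,y_{c,\sigma,d}\in[J]$ for each slot.

Each slot holds a *secret*. The secrets of depth $0$ equal $b$, and the others are weighted power sums of the shifted nodes:
$$\alpha_{c,\emptyset}=b,\qquad \alpha_{c,\sigma j}=\sum_{l=1}^tz_{c,\sigma,l}\,(\theta_l\boxplus c)^j.\tag{1}$$

Given $\tau>0$, we define a random point $v$. For every slot, $v$ has the $d$ coordinates $y_{c,\sigma,i}$ and the coordinate
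$$w_{c,\sigma}=y_{c,\sigma,1}\cdots y_{c,\sigma,d}+\tau\alpha_{c,\sigma}.\tag{2}$$
For every inner slot, $v$ also has the $h+1$ coordinates
$$u_{c,\sigma,j}=\alpha_{c,\sigma j}\quad(0\le j<h),\qquad u_{c,\sigma,h}=\alpha_{c,\sigma h}+\tau\alpha_{c,\sigma}.\tag{3}$$
The number of coordinates is $m\le N^{k+1}(N+d+1)$.

Let $Y_\tau$ be the support of $v$. By (2), every secret is a polynomial of degree $d$ in $v$. In particular
$$F(v)=\tau^{-1}\bigl(w_{1,\emptyset}-y_{1,\emptyset,1}\cdots y_{1,\emptyset,d}\bigr)$$
equals $b$.

Write $v=v_0+\tau s$, where $v_0$ and $s$ do not depend on $\tau$. The point $v_0$ is a function of the nodes, the $z$'s and the $y$'s, so it is independent of $b$. We need two lemmas.

**Lemma 8.** *The point $v_0$ is $(d-1,2\delta)$-generic.*

**Lemma 9.** *Let $\tau>0$, and let $p$ be a nonzero multilinear polynomial in $k$ variables. There are polynomials $P_{\mathbf c}$, for $\mathbf c\in[N]^k$, of degree at most $d+\deg p-1$, such that at each point of $Y_\tau^k$,*
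$$P_{\mathbf c}(v^{(1)},\dots,v^{(k)})=p(F(v^{(1)}),\dots,F(v^{(k)}))$$
*for at least a $1-\delta$ fraction of all $\mathbf c$.*

Lemma 9 gives part 2 of the theorem for every $\tau$. For part 1, fix a box $K$ containing all possible values of $v_0+\tau s$ with $0\le\tau\le1$. Take $\gamma$ from Proposition 3 and Lemma 8.

The polynomials $P$ of degree less than $d$ with $\max_K|P|=1$ have a common Lipschitz constant on $K$. So we can fix $\tau>0$ such that all of them always satisfy $|P(v)-P(v_0)|<\gamma$. Then $P(v)$ and $P(v_0)$ have the same sign whenever $|P(v_0)|\ge\gamma$. Hence
$$\Pr[bP(v)>0]\le\Pr[bP(v_0)>0]+2\delta\le\tfrac12+2\delta.$$
This proves the theorem with $Y=Y_\tau$. $\square$

#### 4.1.1 Proof of Lemma 8

The use of sparse vectors to hit polynomials is in the spirit of [16], and spending independent summands on each unit of degree is in the spirit of [18].

Let $P(u,y,w)$ be nonzero of degree less than $d$. Substitute $w_{c,\sigma}=\prod_iy_{c,\sigma,i}$ in every slot. A monomial of $P$ omits at least one of the $d$ variables $y_{c,\sigma,i}$ of each slot. Its exponent of $w_{c,\sigma}$ can therefore be recovered after substitution, as the smallest exponent among those variables. So distinct monomials stay distinct, and we obtain a nonzero polynomial in $u$ and $y$.

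Choose a monomial in $y$ whose coefficient $P_1(u)$ is nonzero, and let $e=\deg P_1<d$. Once the nodes are fixed, the $u$-part of $v_0$ is the linear function
$$u(z)=\sum_{(c,\sigma)\text{ inner}}\ \sum_{l=1}^tz_{c,\sigma,l}\,\Gamma_{c,\sigma}(\theta_l).$$
Here $\Gamma_{c,\sigma}(\theta)$ has entries $(\theta\boxplus c)^j$, $0\le j\le h$, in slot $(c,\sigma)$, and zeros elsewhere.

We claim that $P_1(u(z))$ is a nonzero polynomial in $z$ with probability at least $1-\delta$ over the nodes. This is clear if $e=0$. Otherwise, let $T$ be the symmetric $e$-linear form for which $T(u,\dots,u)$ is the top homogeneous part of $P_1$.

For any nonzero multilinear form $T'$ on the $u$-space, there is a slot $(c,\sigma)$ such that $T'(\Gamma_{c,\sigma}(\theta),\cdot,\dots,\cdot)$ is nonzero for all but at most $h$ values $\theta\in[N]$. To see this, fix the other arguments so as to leave a nonzero linear form, and take a slot on whose coordinates that form is nonzero. Its value at $\Gamma_{c,\sigma}(\theta)$ is a nonzero polynomial of degree at most $h$ in $\theta\boxplus c$.

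Now split the nodes into $d$ groups of $r$. Fill the arguments of $T$ one at a time, using a node from group $i$ for argument $i$ and keeping the form nonzero. Each step fails with probability at most $(h/N)^r\le\delta/d$. If all steps succeed, then $T$ is nonzero on the range of $u(z)$. By polarization, $T(u(z),\dots,u(z))$ is then not identically zero. This proves the claim.

For such nodes, $P(v_0)$ is a nonzero polynomial of degree at most $d^2$ in $(z,y)$. By Schwartz–Zippel it vanishes with probability at most $d^2/J\le\delta$. $\square$

#### 4.1.2 Proof of Lemma 9

For each point of $Y_\tau$, fix an outcome of the random choices that produces it. We first multiply secrets of two points, using primes for the second point.

**Claim 10.** *Let $(c,\sigma)$ and $(c',\sigma')$ be inner slots, and suppose that $\theta_l\boxplus c\ne\theta'_{l'}\boxplus c'$ for all $l,l'$. Then $\alpha_{c,\sigma}\,\alpha'_{c',\sigma'}$ is a linear combination of products of one coordinate and one secret. Each such secret lies in one of the two slots or in one of their children. The form of the combination does not depend on the points.*

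*Proof.* Abbreviate $\alpha=\alpha_{c,\sigma}$, $\alpha_j=\alpha_{c,\sigma j}$ and $u_j=u_{c,\sigma,j}$, and likewise with primes. Let $\Lambda(\theta)=\prod_{i=1}^N(\theta-i)$, and expand
$$\frac{\Lambda(\theta)-\Lambda(\theta')}{\theta-\theta'}=\sum_{i+j\le2h}q_{ij}\,\theta^i(\theta')^j.$$
Since $\Lambda$ is monic of degree $2h+1$, we have $q_{hh}=1$.

This polynomial vanishes at every pair of distinct elements of $[N]$. Evaluate it at the pair $(\theta_l\boxplus c,\ \theta'_{l'}\boxplus c')$, multiply by $z_{c,\sigma,l}\,z'_{c',\sigma',l'}$, and sum over $l,l'$. By (1),
$$\sum_{i+j\le2h}q_{ij}\,\alpha_i\alpha'_j=0.$$
Every index pair other than $(h,h)$ has $i<h$ or $j<h$. So (3) gives
$$\alpha_h\alpha'_h=-\sum_{\substack{i+j\le2h\\ i<h}}q_{ij}\,u_i\alpha'_j-\sum_{\substack{i+j\le2h\\ i\ge h,\ j<h}}q_{ij}\,\alpha_iu'_j.\tag{4}$$
Again by (3),
$$\tau^2\alpha\alpha'=(u_h-\alpha_h)(u'_h-\alpha'_h)=\tau u_h\alpha'-\alpha_hu'_h+\alpha_h\alpha'_h.$$
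Substituting (4) for the last term proves the claim. $\square$

Fix $v^{(1)},\dots,v^{(k)}\in Y_\tau$, and let $b_i=F(v^{(i)})$. Call $\mathbf c\in[N]^k$ *good* if the $k$ sets $\{\theta^{(i)}_l\boxplus c_i:l\in[t]\}$ are pairwise disjoint. For uniform $\mathbf c$, two given nodes of different points collide with probability $1/N$. So $\mathbf c$ is good with probability at least $1-k^2t^2/N\ge1-\delta$.

Use only slots of shift $c_i$ in the $i$th point. We show by induction on $|S|\ge1$ that, for good $\mathbf c$, the product $\prod_{i\in S}b_i$ is a linear combination of terms
$$(\text{a product of }|S|-1\text{ coordinates})\times(\text{one secret of depth at most }|S|-1).$$
The secret in each term belongs to a point indexed by $S$, and the form of the combination depends only on $S$ and $\mathbf c$.

For $|S|=1$, the sign $b_i$ is itself a secret of depth $0$. If $|S|<k$, then all secrets in the expression lie in inner slots. For $j\notin S$, apply Claim 10 to the product of each of them with $b_j$. This adds one coordinate factor and raises the depth by at most one, completing the induction.

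Finally, replace the secret in each term by its expression of degree $d$ from (2). We obtain a polynomial of degree at most $d+|S|-1$ that equals $\prod_{i\in S}b_i$ whenever $\mathbf c$ is good. Substitute these polynomials for the nonconstant monomials of $p$ to get $P_{\mathbf c}$. $\square$

## 5. FROM THE REALS TO THE BOOLEAN CUBE

Divide $mL$ Boolean variables into $m$ *registers* of length $L$. For $a\in[-1,1]^m$, let $B_L(a)$ be the product distribution in which every variable of register $j$ has mean $a_j$. For large $L$, linear functions of the bits estimate $a$ accurately. We must show that access to individual bits does not help a low-degree polynomial detect the perturbation, however large $L$ is.

**Lemma 11.** *Let $D\ge1$ and $0<\eta,\delta'<1$. Let $(a,s,b)$ be a finitely supported random triple with $a,s\in[-\frac14,\frac14]^m$, where $a$ is $(D,\delta')$-generic and $b$ is a uniform sign independent of $a$. There are $\rho,\tau\in(0,1)$ such that for every $L$ and every polynomial $P$ of degree at most $D$,*
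$$\Pr[bP(x')>0]\le\tfrac12+\delta'+2\eta,\qquad\text{where }x'\sim B_L(\rho(a+\tau s)).$$

### 5.1 Proof of Theorem 4

Take the construction of Section 4.1 with $\delta=\epsilon/5$, leaving $\tau$ open. Choose $\lambda>0$ so that $\lambda v_0$ and $\lambda s$ always lie in $[-\frac14,\frac14]^m$. Scaling preserves genericity. By Lemma 8, we may apply Lemma 11 to $(\lambda v_0,\lambda s,b)$ with $D=d-1$, $\delta'=2\delta$ and $\eta=\delta$. This fixes $\rho$ and $\tau$, and hence $v$, $Y_\tau$ and $F$.

For each $H$, choose a multilinear sign-representation of degree $\mathrm{thr}(H)$. Let $P_{H,\mathbf c}$ be the polynomials that Lemma 9 gives for it. Only finitely many polynomials and points are involved, so there is $\zeta>0$ such that:

- $F$ keeps its strict sign within $\ell_\infty$ distance $\zeta$ of each point of $Y_\tau$;
- each $P_{H,\mathbf c}$ keeps its strict sign within distance $\zeta$ of each point of $Y_\tau^k$ at which it is nonzero.

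Let $\hat v(x)\in\mathbf R^m$ be the vector of register averages of $x$, divided by $\lambda\rho$. It is linear in $x$. Draw $v$, and then draw $x'\sim B_L(\lambda\rho v)$. Choose $L$ so large that the event
$$\mathcal E:\quad\|\hat v(x')-v\|_\infty\le\zeta$$
has probability at least $1-\delta$.

Put $n=mL$ and $f(x)=\mathrm{sgn}\,F(\hat v(x))$. Let $X$ be the set of $x$ for which $\hat v(x)$ is within distance $\zeta$ of $Y_\tau$. Let $\mu$ be the law of $x'$ conditioned on $\mathcal E$.

On $\mathcal E$ we have $f(x')=b$, and conditioning on $\mathcal E$ changes any probability by at most $\delta$. By Lemma 11, every polynomial of degree less than $d$ therefore has agreement at most $\frac12+5\delta=\frac12+\epsilon$. This proves part 2. Part 1 follows, since $\deg F=d$ and $\frac12+\epsilon<1$.

For part 3, take $x^{(1)},\dots,x^{(k)}\in X$. Choose $v^{(i)}\in Y_\tau$ within distance $\zeta$ of $\hat v(x^{(i)})$, so that $F(v^{(i)})=f(x^{(i)})$. By Lemma 9 and the choice of $\zeta$, the polynomial
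$$P_{H,\mathbf c}\bigl(\hat v(x^{(1)}),\dots,\hat v(x^{(k)})\bigr)$$
has the sign of $H\circ f$ for at least a $1-\delta$ fraction of all $\mathbf c$. Its degree is at most $d+\mathrm{thr}(H)-1$. $\square$

### 5.2 Proof of Lemma 11

A *$\rho$-restriction* $\omega$ independently leaves each variable free with probability $\rho$, and otherwise fixes it to a uniform sign. The next claim is a weak variant of the restriction lemma of Kabanets, Kane and Lu [9], adapted so that only the free variables are biased. We prove it afterwards.

**Claim 12.** *For $D\ge1$ and $0<\eta<1$ there is $\rho\in(0,\frac12)$ such that the following holds for every $n$, every $a\in[-\frac12,\frac12]^n$ and every $P$ of degree at most $D$. Draw a $\rho$-restriction $\omega$, and extend it to $x$ by giving each free variable $i$ an independent sign of mean $a_i$. Then with probability at least $1-\eta$,*
$$P(x)^2\ge\frac{\eta}{24}\,\mathbf E[P^2\mid\omega].$$

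Take this $\rho$. Let $K=[-\frac12,\frac12]^m$, take $\gamma$ from Proposition 3, and put
$$\xi=\frac\gamma2\Bigl(\frac34\Bigr)^{D/2}\Bigl(\frac\eta{24}\Bigr)^{1/2},\qquad\tau=\frac{\eta\,\xi^2}{32D^2}.$$
None of these numbers depends on $L$ or $P$. We may assume that $P$ is multilinear.

**A coupling.** Draw a $\rho$-restriction $\omega$ independently of $(a,s,b)$. Extend it in two independent ways: to $x$ using register means $a$, and to $\tilde x$ using register means $a+s$. For $\pi\in[0,1]$, let $x^\pi$ take each coordinate from $\tilde x$ with probability $\pi$ and from $x$ otherwise, independently.

Given $(a,s,b)$, the point $x^\pi$ has law $B_L(\rho(a+\pi s))$. So we may take $x'=x^\tau$. Moreover $x=x^0$ is independent of $b$.

**A scale for the restricted polynomial.** Let $Q$ be the restriction of $P$ by $\omega$. For $a'\in K$, let $\Phi(a')$ be the vector of all mixed partial derivatives $\partial_SQ$, including $Q$ itself, evaluated with each free variable of register $j$ set to $a'_j$. Each entry of $\Phi$ is a polynomial of degree at most $D$ in $a'$.

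Expand $Q$ around this point. When the free variables have register means $a'$, the terms of the expansion are orthogonal, and each variable has variance in $[\frac34,1]$. Hence
$$(3/4)^D\,\|\Phi(a')\|_2^2\le\mathbf E_{a'}[Q^2]\le\|\Phi(a')\|_2^2.\tag{5}$$
Let $R=\max_K\|\Phi\|_2$. For our fixed $P$, this depends only on $\omega$. If $R=0$, then $P(x)=P(x')=0$, and (6) and (7) below hold trivially.

**The unperturbed value is large.** If $R>0$, let $a^*$ attain the maximum. The polynomial $\langle\Phi(\cdot),\Phi(a^*)\rangle/R^2$ has degree at most $D$ and maximum absolute value $1$ on $K$. Since $a$ is independent of $\omega$, Proposition 3 and Cauchy–Schwarz give $\|\Phi(a)\|_2\ge\gamma R$, except with probability $\delta'$. Together with (5) and Claim 12, this yields
$$|P(x)|\ge2\xi R\tag{6}$$
except with probability at most $\delta'+\eta$.

**The perturbation is small.** Fix $\omega$, $a$ and $s$, and let $G(\pi)=\mathbf E[(P(x^\pi)-P(x))^2]$. The square has degree at most $2D$ in the bits that choose between $x$ and $\tilde x$. So $G$ is a polynomial of degree at most $2D$.

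We have $G(0)=0$, and (5) gives $0\le G\le4R^2$ on $[0,1]$. By Markov's derivative bound, $G(\tau)\le32D^2R^2\tau=\eta\xi^2R^2$. Therefore
$$|P(x')-P(x)|\le\xi R\tag{7}$$
except with probability at most $\eta$.

When (6) and (7) hold, $bP(x')>0$ implies $bP(x)>0$. The latter event has probability at most $\frac12$, because $b$ is uniform and independent of $x$. This proves Lemma 11. $\square$

#### 5.2.1 Proof of Claim 12

We restrict in rounds, each with a fixed chance of success, as in the regularity lemma of [7]. With $C$ the hypercontractivity constant, set
$$\beta=\frac\eta{12},\qquad c_0=\frac1{16C^D},\qquad\kappa=\frac{c_0\beta}{8D}.$$
Choose $T\ge1$ with $(1-c_0/2)^T\le\eta/3$, and let $\rho=\kappa^T/2$.

Draw $x$ with independent coordinates of means $\rho a_i$, and reveal it gradually. In each of $T$ rounds, every hidden coordinate stays hidden with probability $\kappa$, independently of everything else. Let $\mathcal F_j$ be the information available after round $j$.

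Then perform one last round. A sign of mean $\rho a_i$ is an equal mixture of a sign of mean $a_i$ and a sign of mean $(2\rho-1)a_i$. For each hidden coordinate, reveal which component was used. If it was the second, also reveal the value. Let $\omega$ be the resulting restriction.

Each coordinate now remains hidden with probability $\rho$, and in that case it has mean $a_i$. This accounts for its whole mean $\rho a_i$, so the revealed coordinates are unbiased. Thus $(\omega,x)$ has the law in the claim. Also, the conditional expectation of $P^2$ given everything revealed equals $\mathbf E[P^2\mid\omega]$.

Put
$$M_j=\mathbf E[P\mid\mathcal F_j],\qquad Z_j=\mathbf E[P^2\mid\mathcal F_j],\qquad V_j=Z_j-M_j^2.$$
Say that round $j$ *succeeds* if $V_j\le\beta M_j^2$. We show that, given $\mathcal F_j$ with $j<T$, round $j+1$ succeeds with probability at least $c_0/2$. This is trivial if $Z_j=0$, so assume $Z_j>0$.

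Expand $P$ in the orthonormal product basis of the hidden variables. A term contributes to $V_{j+1}$ only if one of its at most $D$ variables stays hidden. Hence
$$\mathbf E[V_{j+1}\mid\mathcal F_j]\le D\kappa Z_j,\qquad\text{and so}\qquad\mathbf E[M_{j+1}^2\mid\mathcal F_j]\ge Z_j/2.$$
By Jensen's inequality and hypercontractivity, $\mathbf E[M_{j+1}^4\mid\mathcal F_j]\le C^DZ_j^2$. Paley–Zygmund now gives $M_{j+1}^2\ge Z_j/4$ with probability at least $c_0$. The probability that $V_{j+1}>\beta Z_j/4$ is at most $4D\kappa/\beta=c_0/2$. So the round succeeds with probability at least $c_0/2$.

Except with probability $\eta/3$, therefore, one of the $T$ rounds succeeds. Condition on the information $\mathcal F_j$ at the first successful round.

- By Chebyshev's inequality, $|P(x)|\ge|M_j|/2$ except with probability $4\beta=\eta/3$.
- The variable $\mathbf E[P^2\mid\omega]$ has conditional mean $Z_j\le2M_j^2$. So it is at most $6M_j^2/\eta$ except with probability $\eta/3$.

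Outside these three exceptional events, $\mathbf E[P^2\mid\omega]\le24P(x)^2/\eta$. $\square$

## 6. OPEN QUESTIONS AND FUTURE WORK

- Is there a counterexample under the uniform distribution? Our $f$ ignores most of its variables, which help only through their correlations under $\mu$.
- Does Corollary 6 hold for total functions? The function $f$ of Theorem 4 is total, but its worst-case guarantee covers only inputs from $X$.
- How few Boolean variables suffice? In particular, can $n$ be polynomial in $d$ for fixed $k$ and $\epsilon$, as it is over the reals?
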